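\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\bm{A}}
\newcommand{\C}{\bm{C}}
\newcommand{\D}{\bm{D}}
\newcommand{\I}{\bm{I}}
\newcommand{\J}{\bm{J}}
\newcommand{\bL}{\bm{L}}
\newcommand{\M}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\V}{\bm{V}}
\newcommand{\X}{\bm{X}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\z}{\bm{z}}
\newcommand{\zero}{\bm{0}}
\newcommand{\bde}{\bm{\delta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bmuh}{\widehat{\bm{\mu}}}
\newcommand{\bnuh}{\widehat{\bm{\nu}}}
\newcommand{\bthh}{\widehat{\bm{\theta}}}
\newcommand{\si}{\sigma}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ch}{\mathrm{Ch}_{\max}}

\begin{document}
\title{A Change-of-Variables Proof of Minimaxity for Shrinkage Estimators in $k$ Sample Problems}
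\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Imai, Kubokawa and Ghosh (2017) gave conditions under which an estimator that moves one of $k$ normal sample means toward the pooled mean is minimax, for unknown scale and general quadratic loss.
We prove their theorem, with the same constant, from one linear change of variables and the inequality $e^x\geq 1+x$.
The proof uses neither the Stein identity nor the chi-square identity, and the shrinkage function is never differentiated, so it need not be continuous.
Their theorems on double shrinkage and on linear combinations of the means follow with no further risk calculation.
\end{abstract}

\section{Introduction}

Suppose that the same $p$ quantities are measured at $k$ sites, and that only the mean at the first site is wanted.
If the sites are believed to be alike, it is natural to borrow from the other $k-1$ samples.
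The question is how much can be borrowed without raising the risk when this belief is false.

\medskip
In canonical form, the observations are independent and satisfy
\begin{equation}
\X_i\sim\Nc_p(\bmu_i,\si^2\V_i)\quad (i=1,\ldots,k),\qquad S/\si^2\sim\chi^2_n.
\label{eqn:model}
\end{equation}
The parameters are $\bmu_1,\ldots,\bmu_k\in\mathbb{R}^p$ and $\si^2>0$.
An estimate $\bde$ of $\bmu_1$ incurs the loss
\begin{equation}
(\bde-\bmu_1)^\top\Q(\bde-\bmu_1)/\si^2.
\label{eqn:loss}
\end{equation}
Here $\V_1,\ldots,\V_k$ and $\Q$ are given positive definite matrices.
With $\A=(\sum_{i=1}^k\V_i^{-1})^{-1}$, the pooled mean and the statistic for testing $\bmu_1=\cdots=\bmu_k$ are
\begin{equation}
\bnuh=\A\sum_{i=1}^k\V_i^{-1}\X_i,\qquad
F=\frac1S\sum_{i=1}^k(\X_i-\bnuh)^\top\V_i^{-1}(\X_i-\bnuh).
\label{eqn:F}
\end{equation}

Extending two sample work of Ghosh and Sinha (1988), Imai, Kubokawa and Ghosh (2017), hereafter IKG, found a class of minimax estimators that move $\X_1$ toward $\bnuh$ by an amount depending on $F$ and $S$.
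Their proof has three ingredients.
The identity of Stein (1981) handles the cross term of the risk, the chi-square identity of Efron and Morris (1976) handles the quadratic term, and a matrix inequality bounds a ratio of quadratic forms occurring in both.
They prove this inequality by direct expansion in their Lemma 2.2, and obtain the bound again by a projection argument in their Lemma 4.1.

\medskip
The conditions in their theorem come from the one sample problem.
Monotone shrinkage functions go back to Baranchik (1970), and their dependence on $S$ to Strawderman (1973).
The ratio of the trace to the largest eigenvalue is due to Bock (1975) and Brown (1975).
See Tan (2015) for a review, and Hansen (2016) for an asymptotic theory of shrinkage toward restricted estimators.
The proofs of Baranchik, Strawderman and Bock compute with Poisson mixtures of chi-square distributions and need no smoothness.
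The shorter proofs that are now standard differentiate the shrinkage function and integrate by parts.

\medskip
The shortest earlier route to the theorem of IKG that we know combines their projection with the two identities.
We keep the projection, written in standardized coordinates, and replace the rest.
The difference of the losses is bounded pointwise by the shrinkage factor times the rate of change of the exponent of the density along a linear flow.
One substitution along this flow gives the sign of the expectation.
Differentiating a change of variables is an old way to obtain integration by parts formulas; see, for example, Bismut (1981).
The contribution here is the choice of a single flow of the observations and $S$ together, along which monotonicity can be used directly.
We have not seen this argument in the shrinkage literature.

\medskip
Section \ref{sec:2} states and proves the main theorem of IKG, and deduces their double shrinkage theorem by convexity.
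Section \ref{sec:3} treats linear combinations of the means, and Section \ref{sec:4} contains some remarks.
None of the works cited above is used in the proofs.

\section{Minimaxity of Two Classes of Estimators}
\label{sec:2}

For a matrix $\C$ with nonnegative eigenvalues, let $\Ch(\C)$ be the largest of them and put
$$
\rho(\C)=\tr(\C)/\Ch(\C).
$$
A hypothesis on $\rho(\C)$ always includes $\Ch(\C)\neq0$.
The functions $\phi$ and $\psi$ below are Borel measurable on $(0,\infty)^2$.

\medskip
The first class consists of the estimators
\begin{equation}
\bmuh_1(\phi)=\X_1-\frac{\phi(F,S)}{F}(\X_1-\bnuh).
\label{eqn:class1}
\end{equation}

\begin{thm}
\label{thm:1}
Let $\rho_1=\rho((\V_1-\A)\Q)>2$, and suppose that

{\rm (a)} $\phi$ is non-decreasing in its first argument and non-increasing in its second;

{\rm (b)} $0\leq\phi\leq 2(\rho_1-2)/(n+2)$.

\noindent
Then the risk of $\bmuh_1(\phi)$ under $(\ref{eqn:loss})$ never exceeds $\tr(\V_1\Q)$, and $\bmuh_1(\phi)$ is minimax.
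\end{thm}

This is Theorem 2.1 of IKG, who assume in addition that $\phi$ is positive and absolutely continuous.
Their Theorem 2.2 concerns a second class, in which $\bnuh$ is also shrunk toward the origin:
\begin{equation}
\bmuh_1(\phi,\psi)=\bmuh_1(\phi)-\frac{\psi(G,S)}{G}\bnuh,\qquad G=\bnuh^\top\A^{-1}\bnuh/S.
\label{eqn:class2}
\end{equation}

\begin{thm}
\label{thm:2}
Let $\rho_1>2$ and $\rho_2=\rho(\A\Q)>2$.
If $\phi$ and $\psi$ both have the monotonicity property {\rm (a)}, and
$$
0\leq\phi\leq\frac{\rho_1-2}{n+2},\qquad 0\leq\psi\leq\frac{\rho_2-2}{n+2},
$$
then $\bmuh_1(\phi,\psi)$ is minimax under $(\ref{eqn:loss})$.
\end{thm}

It is convenient to work in standardized coordinates, where Theorem \ref{thm:1} takes the following form.
We write $\Vert\cdot\Vert$ for the Euclidean norm.

\begin{lem}
\label{lem:main}
Let $\Z\sim\Nc_m(\bxi,\si^2\I)$ and $S\sim\si^2\chi_n^2$ be independent, with $\bxi\in\mathbb{R}^m$ and $\si^2>0$ unknown.
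Let $\bP$ be an orthogonal projection of $\mathbb{R}^m$, and let $\bL$ be a $p\times m$ matrix with $\rho=\rho(\bL\bP\bL^\top)>2$.
Suppose that $\phi$ satisfies {\rm (a)} and $0\leq\phi\leq c$, where $c=2(\rho-2)/(n+2)$.
Put
$$
F=\Vert\bP\Z\Vert^2/S,\qquad g=\phi(F,S)/F,\qquad \bde=\bL\Z-g\,\bL\bP\Z.
$$
Then, under the loss $\Vert\bde-\bL\bxi\Vert^2/\si^2$, the risk of $\bde$ is at most $\tr(\bL\bL^\top)$, and this number is the minimax risk.
\end{lem}

{\bf Proof of Theorem \ref{thm:1}}.\ \
Let $m=pk$ and
\begin{equation}
\Z=\begin{pmatrix}\V_1^{-1/2}\X_1\\ \vdots\\ \V_k^{-1/2}\X_k\end{pmatrix},\qquad
\J=\begin{pmatrix}\V_1^{-1/2}\\ \vdots\\ \V_k^{-1/2}\end{pmatrix},\qquad
\bP=\I-\J\A\J^\top.
\label{eqn:ZJP}
\end{equation}
Since $\J^\top\J=\A^{-1}$, the matrix $\bP$ is an orthogonal projection.
Also $\bP\Z=\Z-\J\bnuh$, so $\Vert\bP\Z\Vert^2/S$ is the statistic $F$ of (\ref{eqn:F}).
For $\bL=\Q^{1/2}(\V_1^{1/2},\zero,\ldots,\zero)$ we have $\bL\Z=\Q^{1/2}\X_1$ and $\bL\J=\Q^{1/2}$.
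Hence
$$
\bde=\Q^{1/2}\bmuh_1(\phi),\qquad \bL\bxi=\Q^{1/2}\bmu_1,\qquad
\bL\bP\bL^\top=\Q^{1/2}(\V_1-\A)\Q^{1/2}.
$$
The last matrix is similar to $(\V_1-\A)\Q$, and $\tr(\bL\bL^\top)=\tr(\V_1\Q)$, so Lemma \ref{lem:main} gives the theorem.
\hfill$\Box$

\bigskip
{\bf Proof of Lemma \ref{lem:main}}.\ \
Multiplying $\bL$ by a constant, we may assume that $\Ch(\bL\bP\bL^\top)=1$, that is, $\bL\bP$ has operator norm one.
With $\M=\bL^\top\bL\bP$, we then have
\begin{equation}
\Vert\bL\bP\z\Vert\leq\Vert\bP\z\Vert\quad(\z\in\mathbb{R}^m),\qquad
\tr\M=\rho=2+c+nc/2.
\label{eqn:basic}
\end{equation}
Moreover $0\leq g\leq cS/\Vert\bP\Z\Vert^2$ and $\operatorname{rank}\bP\geq\rho>2$.
As $\Vert\cdot\Vert^{-2}$ is locally integrable in three or more dimensions, $g$ times any polynomial in $(\Z,S)$ is integrable.

\medskip
For $t\geq0$ define
$$
\Z_t=e^{t\M}\Z,\qquad S_t=e^{-ct}S,\qquad q_t=\Vert\Z_t-\bxi\Vert^2+S_t,
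$$
and let $\dot q_0$ be the derivative of $q_t$ at $t=0$.
Since $g\Vert\bL\bP\Z\Vert^2\leq cS$,
\begin{align}
\Vert\bde-\bL\bxi\Vert^2-\Vert\bL\Z-\bL\bxi\Vert^2
&=g^2\Vert\bL\bP\Z\Vert^2-2g(\Z-\bxi)^\top\M\Z\nonumber\\
&\leq g\{cS-2(\Z-\bxi)^\top\M\Z\}=-g\,\dot q_0.
\label{eqn:diff}
\end{align}
The risk of $\bL\Z$ is $\tr(\bL\bL^\top)$, so the risk bound will follow from $E[g\,\dot q_0]\geq0$.

\medskip
Let $F_t$ and $g_t$ be the values of $F$ and $g$ at $(\Z_t,S_t)$.
By (\ref{eqn:basic}),
$$
0\leq\frac{d}{dt}\Vert\bP\Z_t\Vert^2=2\Vert\bL\bP\Z_t\Vert^2\leq2\Vert\bP\Z_t\Vert^2,
$$
so $F\leq F_t\leq e^{(2+c)t}F$.
Because also $S_t\leq S$, condition (a) gives $\phi(F_t,S_t)\geq\phi(F,S)\geq0$.
Thus
\begin{equation}
e^{(2+c)t}g_t\geq g.
\label{eqn:g}
\end{equation}

The density of $(\Z,S)$ with respect to the measure $s^{n/2-1}\,d\z\,ds$ is proportional to $e^{-q_0/(2\si^2)}$.
The substitution $(\z,s)\mapsto(e^{t\M}\z,e^{-ct}s)$ multiplies this measure by $e^{(\tr\M-nc/2)t}=e^{(2+c)t}$.
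Making it in the integral $E[g]$, and then using (\ref{eqn:g}) and $e^x\geq1+x$, we obtain
\begin{equation}
E[g]=E\Big[e^{(2+c)t}g_t\,e^{-(q_t-q_0)/(2\si^2)}\Big]
\geq E[g]-\frac{E[g\,(q_t-q_0)]}{2\si^2}.
\label{eqn:key}
\end{equation}
Hence $E[g\,(q_t-q_0)]\geq0$.
Dividing by $t$ and letting $t\downarrow0$ gives $E[g\,\dot q_0]\geq0$.
The limit is taken term by term, since $q_t$ is a quadratic polynomial in $(\Z,S)$ whose coefficients are smooth nonrandom functions of $t$.

\medskip
The lower bound on the minimax risk is the usual one.
For $\si^2=1$ and the prior $\bxi\sim\Nc_m(\zero,r\I)$, the posterior covariance of $\bxi$ is $\{r/(1+r)\}\I$.
The Bayes risk is therefore $\{r/(1+r)\}\tr(\bL\bL^\top)$, which tends to $\tr(\bL\bL^\top)$ as $r\to\infty$.
\hfill$\Box$

\bigskip
{\bf Proof of Theorem \ref{thm:2}}.\ \
The estimator (\ref{eqn:class2}) is the average of
$$
\bmuh_1(2\phi)\qquad\text{and}\qquad \X_1-\frac{2\psi(G,S)}{G}\bnuh.
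$$
The first is minimax by Theorem \ref{thm:1}.
For the second, keep $\Z$ and $\bL$ from the proof of that theorem and use the complementary projection $\bP_0=\J\A\J^\top$.
Since
$$
\Vert\bP_0\Z\Vert^2/S=G,\qquad \bL\bP_0\Z=\Q^{1/2}\bnuh,\qquad \bL\bP_0\bL^\top=\Q^{1/2}\A\Q^{1/2},
$$
it is minimax by Lemma \ref{lem:main}.
The loss is convex, so the average is minimax as well.
\hfill$\Box$

\section{Linear Combinations of the Means}
\label{sec:3}

Fix real numbers $d_1,\ldots,d_k$, and let the target be $\bth=\sum_{i=1}^kd_i\bmu_i$, with loss $(\bde-\bth)^\top\Q(\bde-\bth)/\si^2$.
Put
$$
\bthh(\phi)=\sum_{i=1}^kd_i\X_i-\frac{\phi(F,S)}{F}\sum_{i=1}^kd_i(\X_i-\bnuh),\qquad
\D=\sum_{i=1}^kd_i^2\V_i-\Big(\sum_{i=1}^kd_i\Big)^2\A.
$$
To recover Theorem 4.1 of IKG, only the matrix $\bL$ has to be changed.

\begin{thm}
\label{thm:3}
Let $\rho(\D\Q)>2$.
If $\phi$ satisfies {\rm (a)} and $0\leq\phi\leq2\{\rho(\D\Q)-2\}/(n+2)$, then $\bthh(\phi)$ is a minimax estimator of $\bth$.
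\end{thm}

{\bf Proof}.\ \
Take $\Z$ and $\bP$ from (\ref{eqn:ZJP}), and let $\bL=\Q^{1/2}(d_1\V_1^{1/2},\ldots,d_k\V_k^{1/2})$.
Then $\bL\Z=\Q^{1/2}\sum_id_i\X_i$ and $\bL\J=(\sum_id_i)\Q^{1/2}$.
Consequently $\bde=\Q^{1/2}\bthh(\phi)$, $\bL\bxi=\Q^{1/2}\bth$ and $\bL\bP\bL^\top=\Q^{1/2}\D\Q^{1/2}$, and Lemma \ref{lem:main} applies.
\hfill$\Box$

\section{Concluding Remarks}
\label{sec:4}

The proof explains the form of the hypotheses.
The flow raises $F$ and lowers $S$, so under (a) it cannot lower $\phi$.
The factor $1/F$ decays at exponential rate at most $2+c$, while the reference measure grows at rate $\rho-nc/2$.
The constant in (b) is the value of $c$ at which these two rates agree.

\medskip
Unlike the calculation of IKG, the argument does not produce an unbiased estimator of the risk.
It does bound the improvement from below.
Using $g\Vert\bL\bP\Z\Vert^2\leq\phi S$ in (\ref{eqn:diff}) and undoing the normalization of $\bL$, we find that the risk of $\bmuh_1(\phi)$ is at most
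$$
\tr(\V_1\Q)-\Ch((\V_1-\A)\Q)\,E\Big[\frac{S}{\si^2}\,\frac{\phi(c-\phi)}{F}\Big],
\qquad c=\frac{2(\rho_1-2)}{n+2}.
$$
In particular, it is strictly below the risk of $\X_1$ whenever $0<\phi(F,S)<c$ with positive probability.

\end{document}
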